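# Capacitary measures in sparse minimization problems: Identification and a sharp integrability threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lentz derived an optimality condition for minimization problems with an $L^p$-term, $p\in[0,1)$, in which a capacitary measure arises as a $\gamma$-limit of smoothing weights. We determine the integrability of the data that is needed to identify this measure. We work in $\tilde H^s(\Omega)$, $\Omega\subset\mathbb R^d$, with $s\in(0,1)\setminus\{\frac12\}$ and $2s<d$. Let $F$ be the smooth part of the objective, with $F'$ locally Lipschitz if $p=0$. If $F'(\bar w)\in L^{(2-p)/(1-p)}_{\rm loc}(\Omega)$ at a local minimizer $\bar w$, the weights $\gamma$-converge to a measure given explicitly by $\bar w$. For all such $d,s,p$, examples on the unit ball show that no smaller exponent suffices. For $p=0$ we construct a quadratic $F$ with data in every $L^q$, $q<2$, for which the unique global minimizer vanishes exactly on a Cantor set of positive capacity. Every capacitary measure on this set is the limit of the weights along some sequence of smoothing parameters.

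**Keywords.** Fractional Sobolev spaces, capacitary measures, $\gamma$-convergence, sparse optimization, non-uniqueness of multipliers

**MSC (2020) classification.** 49K30, 49J45, 31B15, 35R11

## Introduction

We investigate how far the optimality condition of Lentz [10] can be sharpened. It concerns the problem
$$\min_{w\in W}\ J(w):=F(w)+\frac12\|w\|_W^2+\int_\Omega|w|^p\,dx,\qquad p\in[0,1), \tag{0.1}$$
where we take $W=\tilde H^s(\Omega)$, $s\ne\frac12$, $2s<d$, and set the two regularization parameters to one.

For $p>0$, Antil and Wachsmuth [2] obtained a multiplier $\bar\lambda\in W^*$ at each local minimizer $\bar w$ by smoothing the last term. Lentz showed, also for $p=0$, that a subsequence of the weights $\mu_\epsilon$ produced by the smoothing $\gamma$-converges to a capacitary measure $\mu$. With $f:=-F'(\bar w)$, it satisfies
$$\bar w\in L^2_\mu(\Omega),\qquad(\bar w,v)_W+\int_\Omega\bar wv\,d\mu=\langle f,v\rangle\quad\forall v\in W\cap L^2_\mu(\Omega). \tag{0.2}$$

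This measure comes from a compactness argument and is not explicit. If $\bar w\ge0$ and $\bar\lambda\ge0$, a second, explicit measure is constructed in [10, Theorem 4.3]. If also $0\le f\in W\cap L^\infty(\Omega)$, the two agree on $\{\bar w>0\}\cup\{f>0\}$ by [10, Proposition 4.10]. A computation in [10, Section 5.1] suggests moreover that $\bar w$ has the same support as the solution $z_\mu$ of the relaxed Dirichlet problem with right-hand side one. One inclusion is proved there.

We show that the decisive exponent is
$$q_*:=\frac{2-p}{1-p},$$
independently of $d$ and $s$. Suppose that $f\in L^{q_*}_{\rm loc}(\Omega)$ and, for $p=0$, that $F'$ is Lipschitz near $\bar w$. Then the whole family $(\mu_\epsilon)$ converges to
$$\mu^*(B):=\begin{cases}\int_Bp|\bar w|^{p-2}\,dx&\text{if }\operatorname{cap}_s(B\cap\{\bar w=0\})=0,\\ \infty&\text{otherwise,}\end{cases} \tag{0.3}$$
and $\bar w$ and $z_{\mu^*}$ have the same zeros up to capacity zero (Theorem 3.3). No sign condition is needed.

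Our main results are two examples on the unit ball with $f\in L^q(\Omega)$ for all $q<q_*$. For $p\in(0,1)$, the two measures of [10] differ, although $F$ is of tracking type and $\bar w,\bar\lambda\ge0$ (Theorem 4.3). For $p=0$, the limits of $(\mu_\epsilon)$ are *all* capacitary measures satisfying (0.2), and these are all capacitary measures on a Cantor set of positive capacity (Theorem 4.8). In this example, (0.2) is therefore the strongest possible statement about an arbitrary limit of the scheme.

Subdifferentials of the $L^p$-term on Lebesgue spaces are computed in [12], where null sets play no role. Zero sets of non-negative supersolutions of Schrödinger equations are studied in [3, 9, 13, 14]. Here the solution and the data may change sign, so we use a blow-up argument of the type developed by Serra [15]. Nested cut-off functions were used in [13] to prescribe zero sets of capacity zero. The approximation of arbitrary capacitary measures by small holes goes back to Dal Maso and Mosco [7], and the construction with one hole per cube is found in [6]. We adapt that idea. The new difficulty is that all the holes must be generated by one minimizer of one problem.

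Section 1 recalls the tools we need. Section 2 contains the properties of the measures that hold for arbitrary data. The identification result is proved in Section 3, and the examples follow in Section 4.

### Notation

Throughout, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $s\in(0,1)\setminus\{\frac12\}$ and $2s<d$. We set $0^0=0$, $u_+=\max(u,0)$, $B_r=B_r(0)$ and
$$\kappa:=\frac{2s}{2-p}=2s-\frac{2s}{q_*}.$$
The Lebesgue measure of $X$ is $|X|$, and $\mathcal H^t$ is the Hausdorff measure. The positive constants $c,C$ may change from line to line. Results of [10] are numbered as in its first arXiv version.

## 1 Fractional Sobolev spaces and capacities

The space $W=\tilde H^s(\Omega)$ consists of the functions in $H^s(\mathbb R^d)$ that vanish outside $\Omega$. Its inner product is $(u,v)_W=\int uv\,dx+\mathcal E(u,v)$, where
$$\mathcal E(u,v)=\frac{c_{d,s}}2\iint_{\mathbb R^d\times\mathbb R^d}\frac{(u(x)-u(y))(v(x)-v(y))}{|x-y|^{d+2s}}\,dy\,dx$$
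is the form of $(-\Delta)^s$. We write $[u]^2=\mathcal E(u,u)$ and $A=1+(-\Delta)^s$. Note that $(u_+,(-u)_+)_W\le0$.

The capacity associated with $W$ is $\operatorname{cap}_s$, and q.e. means outside a set of capacity zero. We always use quasi continuous representatives. The set $\mathcal M_0(\Omega)$ of capacitary measures consists of the non-negative Borel measures that vanish on sets of capacity zero and are outer regular with respect to quasi open sets. For $\mu\in\mathcal M_0(\Omega)$, let $z_\mu\in W\cap L^2_\mu(\Omega)$ solve
$$(z_\mu,v)_W+\int_\Omega z_\mu v\,d\mu=\int_\Omega v\,dx\qquad\forall v\in W\cap L^2_\mu(\Omega).$$
A sequence of measures $\gamma$-converges if the solutions of this problem converge weakly in $W$ to the solution for the limit measure, for every right-hand side in $W^*$.

**Proposition 1.1** ([10, Theorem 2.8 and Section 3]).

1. *The functions $z_\mu$ are non-negative and uniformly bounded in $W\cap L^\infty(\Omega)$. The map $\mu\mapsto z_\mu$ is injective and non-increasing, and $1-Az_\mu$ is a non-negative Radon measure in $W^*$.*
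2. *If $\operatorname{cap}_s(B\cap\{z_\mu=0\})>0$, then $\mu(B)=\infty$.*
3. *One has $\mu_k\xrightarrow{\gamma}\mu$ if and only if $z_{\mu_k}\rightharpoonup z_\mu$ in $W$. The metric $\|z_\mu-z_\nu\|_{L^2}$ induces this convergence and makes $\mathcal M_0(\Omega)$ compact.*
4. *Every non-negative Radon measure in $W^*$ belongs to $\mathcal M_0(\Omega)$.*

Measures as in (4) act on $W$ by integration. We also use the following classical facts.

**Proposition 1.2.**

1. *If $u\in W$, then $r^{-d}\int_{B_r(x)}|u-u(x)|^2\,dy\to0$ as $r\to0$ for q.e. $x$* [1, Theorem 6.2.1].
2. *Sets of finite $\mathcal H^{d-2s}$-measure have capacity zero. Sets of capacity zero are $\mathcal H^t$-null for $t>d-2s$* [1, Section 5.1].
3. *If $\Lambda$ is a Radon measure and $\limsup_{r\to0}r^{-t}\Lambda(B_r(x))\ge\theta>0$ on a Borel set $X$, then $\mathcal H^t(X)\le C\Lambda(X)/\theta$* [11, Theorem 6.9].
4. *If $\int|v|(1+|x|)^{-d-2s}dx<\infty$ and $(-\Delta)^sv=0$ in $\mathbb R^d$ in the sense of distributions, then $v$ is affine* [8].

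On the unit ball we use $\zeta(x):=(1-|x|^2)_+^s\in W$. The function $(-\Delta)^s\zeta$ is a positive constant in $B_1$. The explicit formula for the Green function of $(-\Delta)^s$ in $B_1$, see [4], gives
$$G(x,y)\le C|x-y|^{2s-d}\min\big(1,\zeta(x)\zeta(y)|x-y|^{-2s}\big).$$
Distinguishing whether $|x-y|\le1-|y|$ or not, we obtain
$$0\le G(x,y)\le C\min\big(|x-y|^{2s-d},\ \zeta(y)|x-y|^{s-d}\big). \tag{1.1}$$

For a function or measure $g$, let $Ig:=|\cdot|^{2s-d}*g$. The energy $\int g\,Ig$ is a constant multiple of $\|g\|^2_{\dot H^{-s}}$, the square of the norm dual to $[\,\cdot\,]$.

**Lemma 1.3.** *For $g\ge0$ and $h\in W$ one has $\int gh^2dx\le C\|Ig\|_\infty[h]^2$. If $\Omega=B_1$, then also $\int_\Omega\zeta^{-2}h^2dx\le C[h]^2$.*

*Proof.* By Fatou's lemma we may assume $h\in C_c^\infty(\Omega)$. Duality and $2h(x)h(y)\le h(x)^2+h(y)^2$ give
$$\Big(\int gh^2\Big)^2\le C[h]^2\int gh\,I(gh)\le C[h]^2\|Ig\|_\infty\int gh^2 .$$
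The second claim follows from
$$\int_{\mathbb R^d\setminus B_1}|x-y|^{-d-2s}dy\ge c\,\zeta(x)^{-2},\qquad x\in B_1. \tag{1.2}$$
∎

**Lemma 1.4.** *Let $\mu_k\ge0$ have bounded densities and let $0\le\nu\in W^*$. If $\varphi\mu_k\to\varphi\nu$ in $W^*$ for all $\varphi\in C_c^\infty(\Omega)$, then $\mu_k\xrightarrow{\gamma}\nu$.*

*Proof.* Let $z$ be a weak limit point of $(z_{\mu_k})$. Passing to the limit in $(z_{\mu_k},\varphi)_W+\langle\varphi\mu_k,z_{\mu_k}\rangle=\int\varphi\,dx$ gives $Az+z\nu=1$ in distributions. Since $z$ is bounded, $z\nu\in W^*$. The equation thus extends to all test functions in $W$, and $z=z_\nu$. ∎

## 2 Capacitary measures in the optimality system

As in [10], let $F\colon W\to\mathbb R$ be weakly lower semicontinuous, continuously Fréchet differentiable and bounded below by a continuous affine function. Let $\bar w$ minimize $J$ on the ball $\|w-\bar w\|_W\le\rho$, and put $f=-F'(\bar w)$.

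The smoothing functions of [2, 10] are
$$\Psi_\epsilon(t)=\begin{cases}\frac p2\epsilon^{p-2}t^2+(1-\frac p2)\epsilon^p&|t|<\epsilon,\\ |t|^p&|t|\ge\epsilon\end{cases}\quad(p>0),\qquad\Psi_\epsilon(t)=\frac{t^2}{t^2+\epsilon}\quad(p=0).$$
Let $w_\epsilon$ be any global solution of
$$\min\ J_\epsilon(w):=F(w)+\frac12\|w\|_W^2+\int_\Omega\Psi_\epsilon(w)\,dx+\frac12\|w-\bar w\|_{L^2}^2\quad\text{s.t. }\|w-\bar w\|_W\le\rho .$$
Then $w_\epsilon\to\bar w$ in $W$ as $\epsilon\to0$, by [2, Lemma 5.1] and [10, Lemma 4.19]. The weights are
$$\mu_\epsilon=p\max(\epsilon,|w_\epsilon|)^{p-2}dx\quad(p>0),\qquad\mu_\epsilon=\frac{2\epsilon}{(w_\epsilon^2+\epsilon)^2}\,dx\quad(p=0).$$
We denote by $\mathcal L$ the set of all $\gamma$-limits of sequences $(\mu_{\epsilon_k})$ with $\epsilon_k\to0$. It is non-empty and $\gamma$-closed by Proposition 1.1(3). All results below hold for every choice of $\rho$ and of the solutions $w_\epsilon$.

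**Definition 2.1.** A measure $\mu\in\mathcal M_0(\Omega)$ is a *multiplier* if it satisfies (0.2). It is *proper* if in addition $z_\mu=0$ almost everywhere on $\{\bar w=0\}$.

**Lemma 2.2.** *Every $\mu\in\mathcal L$ is a proper multiplier.*

*Proof.* Condition (0.2) is proved in [10, Theorems 4.2 and 4.23]. We have $\int z_{\mu_\epsilon}^2d\mu_\epsilon\le\int z_{\mu_\epsilon}dx\le C$. By Fatou's lemma, it suffices to show that the density of $\mu_\epsilon$ tends to infinity in measure on $\{\bar w=0\}$. This is clear for $p>0$.

For $p=0$, the inequality $J_\epsilon(w_\epsilon)\le J_\epsilon(\bar w)$ gives $\limsup\int\Psi_\epsilon(w_\epsilon)\le|\{\bar w\ne0\}|$. As $\Psi_\epsilon(w_\epsilon)\to1$ in measure on $\{\bar w\ne0\}$, it follows that $\Psi_\epsilon(w_\epsilon)\to0$ in measure on $\{\bar w=0\}$. The density equals $2\epsilon^{-1}(1-\Psi_\epsilon(w_\epsilon))^2$, which proves the claim. ∎

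**Proposition 2.3.**

1. *If $\mu$ is a multiplier, then $\mu=p|\bar w|^{p-2}dx$ on $\{\bar w\ne0\}$, and $z_\mu>0$ q.e. on this set.*
2. *The measure $\mu^*$ from (0.3) is a proper multiplier.*
3. *A multiplier $\mu$ equals $\mu^*$ if and only if $z_\mu=0$ q.e. on $\{\bar w=0\}$.*

*Proof.* For $\varphi\in C_c^\infty(\Omega)$, differentiating $t\mapsto J((1+t\varphi)\bar w)$ at zero yields
$$(\bar w,\varphi\bar w)_W+p\int_\Omega\varphi|\bar w|^pdx=\langle f,\varphi\bar w\rangle, \tag{2.1}$$
compare [2, Remark 5.6]. Together with (0.2), this shows that the finite measures $\bar w^2\mu$ and $p|\bar w|^pdx$ agree. Since $\mu(\{|\bar w|>t\})<\infty$ for $t>0$, Proposition 1.1(2) completes the proof of (1).

Fix $\mu\in\mathcal L$. If $\mu^*(B)<\infty$ and $O\supset B$ is quasi open, then
$$(O\cap\{\bar w\ne0\})\cup(B\cap\{\bar w=0\})$$
is a quasi open superset of $B$ with $\mu^*$-measure at most $\mu(O)$. Also $\mu(B)=\mu^*(B)$. Hence $\mu^*\in\mathcal M_0(\Omega)$. Each $v\in W\cap L^2_{\mu^*}(\Omega)$, in particular $z_{\mu^*}$, vanishes q.e. on $\{\bar w=0\}$ and lies in $L^2_\mu(\Omega)$. Thus (0.2) for $\mu$ implies (2). Statement (3) now follows from (1) and Proposition 1.1(2). ∎

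For $\mu\in\mathcal L$, the zero sets of $\bar w$ and $z_\mu$ therefore always agree almost everywhere. Moreover, the explicit measure of [10, Theorem 4.3] equals $\mu^*$ whenever it is defined. It remains to decide when "almost everywhere" can be replaced by "quasi everywhere".

## 3 Identification of the measure

In this section we assume $f\in L^{q_*}_{\rm loc}(\Omega)$, fix a proper multiplier $\mu$, and write $z=z_\mu$. Consider the Radon measure
$$\Lambda:=z^2\mu+\Big(|f(x)|^{q_*}+\int_{\mathbb R^d}\frac{(z(x)-z(y))^2}{|x-y|^{d+2s}}dy\Big)dx$$
on $\Omega$. Let $Z:=\{\bar w=0,\ z>0\}$. Let $E$ be the set of $x\in Z$ at which Proposition 1.2(1) holds for $\bar w$ and $z$, and
$$\Lambda(B_r(x))=o(r^{d-2s})\qquad(r\to0). \tag{3.1}$$
By Proposition 1.2(1)–(3), $\operatorname{cap}_s(Z\setminus E)=0$. We will show that $E$ is empty.

In the next two lemmas, a point of $E$ is translated to the origin. We write $|u|_r:=(|B_r|^{-1}\int_{B_r}u^2)^{1/2}$.

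**Lemma 3.1.** *Let $0\in E$, $r_k\to0$, $N_k\ge cr_k^\kappa$, and let $(c_k)$ be bounded. Suppose that*
$$v_k:=N_k^{-1}(\bar w-c_kz)(r_k\,\cdot)$$
*satisfies $|v_k|_R\le CR^\sigma$ for all $R\ge1$, where $0<\sigma<2s$. Then for each $\varphi\in C_c^\infty(B_R)$, $R\geq1$, and all large $k$,*
$$[\varphi v_k]^2\le C_\varphi\|v_k\|_{L^2(B_{2R})}. \tag{3.2}$$
*Moreover, $\varphi z(r_k\,\cdot)\to z(0)\varphi$ in $H^s(\mathbb R^d)$, and a subsequence of $(v_k)$ converges in $L^2_{\rm loc}$ to an affine function.*

*Proof.* Set $z_k=z(r_k\,\cdot)$ and $\mu_k(B)=r_k^{2s-d}\mu(r_kB)$. The equations for $\bar w$ and $z$ give
$$\mathcal E(v_k,\phi)+\int v_k\phi\,d\mu_k=\int g_k\phi\,dx,\qquad g_k=\frac{r_k^{2s}}{N_k}\big(f(r_k\,\cdot)-c_k\big)-r_k^{2s}v_k, \tag{3.3}$$
for $\phi=\varphi^2v_k$ and $\phi=\varphi z_k$, once $k$ is large. By (3.1),
$$r_k^{2s}\|f(r_k\,\cdot)\|_{L^{q_*}(B_R)}=o(r_k^{2s-2s/q_*})=o(r_k^\kappa).$$
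Since $q_*\ge2$ and $\kappa<2s$, we get $g_k\to0$ in $L^2_{\rm loc}$.

The choice $\phi=\varphi^2v_k$ yields
$$[\varphi v_k]^2+\int\varphi^2v_k^2\,d\mu_k=\int g_k\varphi^2v_k\,dx+\frac{c_{d,s}}2\iint v_k(x)v_k(y)\frac{(\varphi(x)-\varphi(y))^2}{|x-y|^{d+2s}}\,dy\,dx .$$
The growth assumption implies
$$\int_{|y|>T}|v_k(y)||y|^{-d-2s}dy\le CT^{\sigma-2s},\qquad T\ge1. \tag{3.4}$$
We split the double integral into $B_{2R}\times B_{2R}$ and its complement, and use (3.4) on the latter. This bounds the right-hand side by $C_\varphi\|v_k\|_{L^2(B_{2R})}$. Hence (3.2) holds and $\int\varphi^2v_k^2d\mu_k$ is bounded. By compact embedding and (3.4), a subsequence converges to some $v$ in $L^2_{\rm loc}$ and in $L^1((1+|x|)^{-d-2s}dx)$.

The functions $z_k$ are uniformly bounded and tend to $z(0)$ in $L^2_{\rm loc}$. By (3.1),
$$\int_{B_R}z_k^2\,d\mu_k+\int_{B_R}\int_{\mathbb R^d}\frac{(z_k(x)-z_k(y))^2}{|x-y|^{d+2s}}\,dy\,dx\to0 .$$
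Therefore $\varphi(z_k-z(0))\to0$ in $H^s(\mathbb R^d)$. The same splitting as before gives $\mathcal E(v_k,\varphi(z_k-z(0)))\to0$. By Cauchy–Schwarz, also $\int v_k\varphi z_k\,d\mu_k\to0$.

Taking $\phi=\varphi z_k$ in (3.3), we obtain $z(0)\int v(-\Delta)^s\varphi\,dx=0$. Since $z(0)>0$, Proposition 1.2(4) shows that $v$ is affine. ∎

**Lemma 3.2.** *Let $0\in E$, $0<\sigma<1$ and $\sigma\le\kappa$. Then $|\bar w|_r=o(r^\sigma)$ as $r\to0$.*

*Proof.* Choose $r_0$ with $|z|_r\ge z(0)/2$ for $r\le r_0$. Let $\Phi(r)=\min_{t\in\mathbb R}|\bar w-tz|_r$, with minimizer $t(r)$. Then $t(r)$ is bounded, $t(r)\to0$ as $r\to0$, and
$$|t(r)-t(r')|\le C\Phi(r')\qquad\text{for }r'/2\le r\le r'\le r_0. \tag{3.5}$$
Summing (3.5) over dyadic radii shows that it suffices to prove $\Phi(r)=o(r^\sigma)$.

Assume that this fails. Then there are $r_k\to0$ with
$$\Phi(r_k)\ge cr_k^\sigma,\qquad\Phi(r)\le C(r/r_k)^\sigma\Phi(r_k)\quad(r_k\le r\le r_0).$$
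Indeed, if $r^{-\sigma}\Phi(r)$ is bounded, take a sequence on which it stays away from zero. Otherwise take its maximizers on $[1/k,r_0]$.

Put $N_k=\Phi(r_k)$ and $c_k=t(r_k)$. By (3.5), $|v_k|_R\le CR^\sigma$ for $1\le R\le r_0/r_k$. For larger $R$ we have $|v_k|_R\le C/N_k\le CR^\sigma$. Lemma 3.1 gives an affine limit $v$, which is constant because $\sigma<1$.

The minimality of $c_k$ means $\int_{B_1}v_k\,z(r_k\,\cdot)\,dx=0$. Thus $\int_{B_1}v=0$ and $v=0$. This contradicts $|v_k|_1=1$. ∎

**Theorem 3.3.** *Let $\bar w$ be a local minimizer of (0.1) with $F'(\bar w)\in L^{q_*}_{\rm loc}(\Omega)$. If $p=0$, assume also that $F'\colon W\to W^*$ is Lipschitz near $\bar w$. Then $\mu^*$ is the only proper multiplier. In particular, $\mu_\epsilon\xrightarrow{\gamma}\mu^*$ as $\epsilon\to0$, and $\{z_{\mu^*}=0\}=\{\bar w=0\}$ up to capacity zero.*

*Proof.* By Lemma 2.2, Proposition 2.3 and compactness, it suffices to prove $E=\emptyset$. Suppose that $0\in E$, and put $a(r)=|\bar w|_r$. This function is continuous and bounded on $(0,\infty)$. Since $\mu$ is proper, the set $\{z\ge z(0)/2,\ \bar w\ne0\}$ has Lebesgue density one at the origin.

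*Case $p=0$.* Here $\kappa=s$, so $a(r)=o(r^s)$ by Lemma 3.2. Take any $r_k\to0$ and apply Lemma 3.1 with $N_k=r_k^s$ and $c_k=0$. Then $v_k\to0$ in $L^2_{\rm loc}$.

Choose $\varphi\in C_c^\infty(B_2)$ equal to one on $B_1$, and set $h_k=\varphi(\cdot/r_k)\bar w$. By (3.2), $\|h_k\|_W^2=o(r_k^d)$. Local minimality, (2.1) and the Lipschitz condition give
$$0\le J(\bar w-h_k)-J(\bar w)\le C\|h_k\|_W^2-|B_{r_k}\cap\{\bar w\ne0\}|.$$
This contradicts the density statement above.

*Case $p>0$, $\kappa<1$.* For small $r$, we have $z\ge z(0)/2$ and $0<|\bar w|\le2a(r)$ on at least half of $B_r$. By Proposition 2.3(1),
$$\Lambda(B_r)\ge cr^da(r)^{p-2},\qquad\text{so}\quad r^{-\kappa}a(r)\to\infty\ \text{ by (3.1)}. \tag{3.6}$$
This holds for every $p>0$. If $\kappa<1$, it contradicts Lemma 3.2.

*Case $p>0$, $\kappa\ge1$.* Now $s>\frac12$ and $d\ge2$. Apply Lemma 3.2 with some $\sigma\in(\frac1{2-p},1)$. Then (3.6) gives $r^{1-d}\Lambda(B_r(x))\to\infty$ at every $x\in E$. Proposition 1.2(2)–(3) implies
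$$\mathcal H^{d-1}(Z)=0. \tag{3.7}$$

Let $r_k$ maximize $a(r)/(r^\kappa+r^{1/2}/k)$ on $(0,\infty)$. A maximizer exists because $a(r)=o(r^{1/2})$ at zero. By (3.6) the maxima tend to infinity. Hence $r_k\to0$ and $a(r_k)\ge r_k^\kappa$ for large $k$. The functions $v_k=\bar w(r_k\,\cdot)/a(r_k)$ satisfy
$$|v_k|_1=1,\qquad|v_k|_R\le\max(R^\kappa,R^{1/2})\quad\text{for all }R>0.$$
By Lemma 3.1, a subsequence tends to a non-zero affine function $v$ with $v(0)=0$. After a rotation, $v(x',x_d)=cx_d$.

Fix $t\in(\frac12,s)$. The one-dimensional Sobolev embedding and Plancherel's theorem give
$$\int_{\mathbb R^{d-1}}\sup_{x_d}|u(x',x_d)|^2dx'\le C\|u\|_{H^t(\mathbb R^d)}^2 \tag{3.8}$$
for smooth $u$. Sets of capacity zero are $\mathcal H^{d-1}$-null. By smooth approximation, quasi continuous functions in $H^s$ are therefore continuous on almost every vertical line and satisfy (3.8).

Take a cut-off function $\varphi$ equal to one on $[-1,1]^d$. By Lemma 3.1 and interpolation, $\varphi v_k\to\varphi v$ and $\varphi z(r_k\,\cdot)\to z(0)\varphi$ in $H^t$. Fix a large $k$. By (3.8), there is a set of $x'$ of positive measure such that, on the segment $\{x'\}\times[-1,1]$, the function $v_k$ is continuous and changes sign while $z(r_k\,\cdot)>0$. Each such segment meets $r_k^{-1}Z$. This contradicts (3.7). ∎

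**Remark 3.4.** The theorem applies to $F(w)=\frac12\|w-w_d\|_{L^2}^2$ whenever $w_d\in L^{q_*}(\Omega)$. Indeed, let $T=\max(-k,\min(\bar w,k))$. Testing (0.2) with $|T|^{q_*-2}T$ gives $\|T\|_{L^{q_*}}\le\|w_d\|_{L^{q_*}}$ for all $k$. Hence $f=w_d-\bar w\in L^{q_*}(\Omega)$.

## 4 Examples below the threshold

From now on $\Omega=B_1$. Both examples use a Cantor set whose capacity is only just positive; for the general theory of such sets see [1, Section 5.3]. Put
$$r_n:=(n^22^{-dn})^{1/(d-2s)},\qquad t_n:=n^4r_n^\kappa .$$
The ratio $r_{n+1}/r_n$ tends to $2^{-d/(d-2s)}<\frac12$. We fix $\omega>0$ and $n_0\ge2$ such that $r_{n+1}\le(\frac12-4\omega)r_n$ and $t_{n+1}<t_n$ for $n\ge n_0$. We also require that the closed cube of side $r_{n_0}$ centred at zero lies in $B_{1/4}$.

This cube forms the family $\mathcal Q_{n_0}$. To obtain $\mathcal Q_{n+1}$, divide each cube of $\mathcal Q_n$ into $2^d$ equal subcubes and keep the concentric closed cube of side $r_{n+1}$ in each. Let $K_n$ be the union of $\mathcal Q_n$, and $K=\bigcap_nK_n$. Distinct cubes of $\mathcal Q_n$ have distance at least $cr_n$, and
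$$\#\mathcal Q_n\,r_n^{d-2s}=2^{-dn_0}n^2,\qquad|K_n|=2^{-dn_0}n^2r_n^{2s},\qquad|K|=0 .$$

**Lemma 4.1.**

1. *If $X\subset K_n$ satisfies $|X\cap Q|\le\theta|Q|$ for all $Q\in\mathcal Q_n$, with $\theta\le1$, then $\|I1_X\|_\infty\le C\theta^{2s/d}n^2r_n^{2s}$.*
2. *$\operatorname{cap}_s(K)>0$.*
3. *Let $\phi_n$ be smooth, supported in $K_n$, and satisfy $|D^j\phi_n|\le Cn^Cr_n^{\kappa-j}$ for $j=0,1,2$. Then $\phi=\sum_n\phi_n$ converges uniformly and in $W$, and $A\phi\in L^q(\Omega)$ for $1\le q<q_*$.*

*Proof.* A ball of radius $r_j$ meets a bounded number of cubes of $\mathcal Q_j$. Thus $|X\cap B_{r_j}(x)|\le C\theta|K_n|/\#\mathcal Q_j$ for $n_0\le j\le n$. The annulus $r_{j+1}\le|x-y|<r_j$ therefore contributes at most $C\theta|K_n|j^{-2}$ to $I1_X(x)$. The exterior of $B_{r_{n_0}}(x)$ contributes at most $C\theta|K_n|$. By rearrangement, $B_{r_n}(x)$ contributes at most $C(\theta r_n^d)^{2s/d}$. This proves (1).

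By (1), a weak limit point of $|K_n|^{-1}1_{K_n}dx$ is a probability measure on $K$ with bounded potential. It lies in $W^*$, so (2) follows from Proposition 1.1(4).

For (3), we have
$$\|\phi_n(\cdot+y)+\phi_n(\cdot-y)-2\phi_n\|_{L^q}\le Cn^Cr_n^\kappa\min(1,|y|^2r_n^{-2})|K_n|^{1/q}.$$
Integration against $|y|^{-d-2s}$ gives $\|A\phi_n\|_{L^q}\le Cn^Cr_n^{\kappa-2s+2s/q}$. The exponent of $r_n$ is positive exactly when $q<q_*$. Finally, $\|\phi_n\|_W^2\le\|\phi_n\|_\infty\|A\phi_n\|_{L^1}\le Cn^Cr_n^{2\kappa}$. ∎

Choose smooth functions $0\le\chi_n\le1$ that equal one on $K_{n+1}$, are supported in its $\omega r_n$-neighbourhood, and satisfy $|D^j\chi_n|\le Cr_n^{-j}$ for $j\le2$. Then $\chi_n$ is supported in $K_n$. It vanishes on the cube of side $2\omega r_n$ concentric with any $Q\in\mathcal Q_n$.

Fix also $\chi\in C_c^\infty(B_{1/2})$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/4}$. By Lemma 4.1,
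$$u:=t_{n_0}\chi-\sum_{n\ge n_0}(t_n-t_{n+1})\chi_n$$
is continuous, belongs to $W$, and has $Au\in L^q(\Omega)$ for $q<q_*$. Moreover, $u=0$ on $K$, and
$$t_{n+1}\le u\le t_n\ \text{ on }K_n\setminus K_{n+1},\qquad t_{n+1}^{p-2}\|I1_{K_n}\|_\infty\le Cn^{2-4(2-p)}\le Cn^{-2}. \tag{4.1}$$

Below, $M\ge1$ is a large parameter, and the constants $c,C$ do not depend on it.

### 4.1 Case $p\in(0,1)$

We first construct a boundary profile that keeps the data bounded near $\partial\Omega$.

**Lemma 4.2.** *Let $\beta=2/(2-p)$. For large $M$ there is $y\in W\cap L^\infty(\Omega)$, smooth in $B_{3/4}$, such that $y\ge M\zeta^\beta$ and $(-\Delta)^sy+p1_{\Omega\setminus B_{3/4}}y^{p-1}$ is constant in $\Omega$.*

*Proof.* By convexity,
$$\zeta(x)^\beta-\zeta(x')^\beta\le\beta\zeta(x)^{\beta-1}(\zeta(x)-\zeta(x'))-(\beta-1)\zeta(x)^\beta1_{\{x'\notin\Omega\}}.$$
With (1.2), this gives $(-\Delta)^s\zeta^\beta\le C-c\zeta^{\beta-2}$ in $\Omega$. Since $\beta(p-1)=\beta-2$, the function $y_0=M\zeta^\beta$ satisfies $(-\Delta)^sy_0+py_0^{p-1}\le C_0M$ for large $M$. Also $y_0^{p-1}\le C\zeta^{-1}\in W^*$ by Lemma 1.3.

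Define $y_{k+1}\in W$ by
$$(-\Delta)^sy_{k+1}=C_0M-p1_{\Omega\setminus B_{3/4}}y_k^{p-1}.$$
By the comparison principle, $y_0\le y_k\le y_{k+1}\le CM\zeta$. The sequence is bounded in $W$, and its limit $y$ solves the required equation by dominated convergence. In $B_{3/4}$, it differs from a multiple of $\zeta$ by an $s$-harmonic function, so it is smooth there. ∎

**Theorem 4.3.** *Let $p\in(0,1)$ and $\Omega=B_1$. There is $w_d\in\bigcap_{q<q_*}L^q(\Omega)$ such that (0.1) with $F(w)=\frac12\|w-w_d\|_{L^2}^2$ has a unique global minimizer $\bar w$, and the following hold.*

1. *The function $\bar w$ is bounded and non-negative, its zero set in $\Omega$ is $K$, and $\bar\lambda:=f-A\bar w\ge0$.*
2. *As $\epsilon\to0$, $\mu_\epsilon\xrightarrow{\gamma}\mu^\circ:=p\bar w^{p-2}dx$.*

*In particular, $\mu^\circ(K)=0$ while $\mu^*(K)=\infty$, and $z_{\mu^\circ}>0$ q.e. on $K$.*

*Proof.* Set $\bar w=(1-\chi)y+Mu$. Outside $K_{n_0}$ we have $\bar w\ge cM\zeta^\beta$, so $\bar w^{p-2}\le CM^{p-2}\zeta^{-2}$. Lemma 1.3 and (4.1) give, for large $M$,
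$$\int_\Omega\bar w^{p-2}h^2dx\le CM^{p-2}\|h\|_W^2\le\tfrac14\|h\|_W^2\qquad\forall h\in W. \tag{4.2}$$
In particular $\bar w^{p-1}\in W^*$. Define
$$f:=A\bar w+p\bar w^{p-1}=y+C_0M-A(\chi y)+MAu+p1_{B_{3/4}}\bar w^{p-1}.$$
The last term lies in $L^{q_*}$ by (4.2), because $(p-1)q_*=p-2$. Thus $w_d:=\bar w+f$ belongs to $L^q(\Omega)$ for all $q<q_*$, including $q=2$, and $f=-F'(\bar w)$.

We use the inequality
$$|1+t|^p\ge1+pt-t^2\qquad(t\in\mathbb R). \tag{4.3}$$
For $t\ge-1$ it follows from $(1+t)^p\ge(1+t)/(1+(1-p)t)$. For $t<-1$ the right-hand side is negative. By (4.2) and (4.3),
$$J(\bar w+h)-J(\bar w)\ge\tfrac12\|h\|_W^2+\int_\Omega\big(|\bar w+h|^p-\bar w^p-p\bar w^{p-1}h\big)dx\ge\tfrac14\|h\|_W^2 .$$
Hence $\bar w$ is the unique global minimizer, and (1) holds.

Next we show $w_\epsilon\ge\bar w$. Let $g=(\bar w-w_\epsilon)_+$. The function $w_\epsilon+g$ is admissible in the smoothed problem, so
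$$0\le J_\epsilon(w_\epsilon+g)-J_\epsilon(w_\epsilon)\le-\tfrac12\|g\|_W^2+\int_\Omega\big(\Psi_\epsilon(\bar w)-\Psi_\epsilon(\bar w-g)-p\bar w^{p-1}g\big)dx .$$
Where $|\bar w-g|>\bar w$, the integrand is non-positive. Elsewhere it is at most $\bar w^{p-2}g^2$ by (4.3), since $\Psi_\epsilon(t)-|t|^p$ is non-increasing in $|t|$. Now (4.2) forces $g=0$.

Consequently $\mu_\epsilon\le\mu^\circ$. The measure $\mu^\circ$ is an absolutely continuous Radon measure, hence capacitary. For $\mu\in\mathcal L$ we obtain $z_\mu\ge z_{\mu^\circ}$. Proposition 2.3(1) gives $\mu\ge\mu^\circ$, and thus the opposite inequality. Therefore $\mu=\mu^\circ$. The last assertions follow from Lemma 4.1(2) and Proposition 1.1(2). ∎

### 4.2 Case $p=0$

Now $\kappa=s$ and $q_*=2$. At selected generations we lower $u$ on small cubes, called pits, whose volumes encode a measure on $K$. Pits with flat bottoms could all be set to zero at little cost. We therefore make the bottoms oscillate.

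Let $\mathcal N$ be the set of non-negative measures in $W^*$ supported in $K$. Let $S$ be the set of powers of two that are at least $n_0$. Choose $(\nu^n)_{n\in S}\subset\mathcal N$ so that every element of a countable $W^*$-dense subset of $\mathcal N$ occurs infinitely often.

For $n\in S$, call $Q\in\mathcal Q_n$ *active* if
$$(n\,\#\mathcal Q_n)^{-1}\le\nu^n(Q)\le r_n^{d-2s}.$$
Its pit $P_Q$ is the concentric cube of side
$$\ell_Q:=\omega r_n\big(\nu^n(Q)r_n^{2s-d}\big)^{1/d}\in[\omega n^{-3}r_n,\ \omega r_n].$$
Let $P_n$ be the union of the pits of generation $n$, and $P=\bigcup_{n\in S}P_n$. Put
$$\delta_n:=(2\omega^d)^{1/2}r_n^s,\qquad\tau_n:=n^{-3}r_n^s,\qquad\hat\nu_n:=2\delta_n^{-2}1_{P_n}dx .$$
Then $\hat\nu_n(Q)=\nu^n(Q)$ for every active $Q$.

**Lemma 4.4.** *If $\nu^n=\nu$ along a subsequence, then $\hat\nu_n\to\nu$ in $W^*$ along this subsequence.*

*Proof.* By Sobolev's inequality, $\|\chi v\|_W\le C[v]$ for $v\in C_c^\infty(\mathbb R^d)$. Thus $\nu$ has finite energy, and
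$$e(t):=\iint_{|x-y|\le t}|x-y|^{2s-d}d\nu\,d\nu\to0\qquad(t\to0).$$
With $\theta_Q=\nu(Q)r_n^{2s-d}$ we get $\sum_{Q\in\mathcal Q_n}\nu(Q)\theta_Q\le Ce(\sqrt d\,r_n)\to0$. The inactive cubes carry mass at most $1/n+\sum\nu(Q)\theta_Q$. Hence $\hat\nu_n\to\nu$ weakly as measures.

By Hölder's inequality, the energies of the individual pits add up to at most
$$C\sum_{Q\text{ active}}\nu(Q)^2\ell_Q^{2s-d}\le C\sum_Q\nu(Q)\theta_Q^{2s/d}\le C\nu(K)^{1-2s/d}\Big(\sum_Q\nu(Q)\theta_Q\Big)^{2s/d}\to0 .$$
For $Q\ne Q'$, the distance $|x-y|$ varies on $Q\times Q'$ by at most a fixed factor. Therefore
$$\limsup_n\iint_{|x-y|\le t}|x-y|^{2s-d}d\hat\nu_n\,d\hat\nu_n\le Ce(Ct).$$
Together with weak convergence, this shows that the energies of $\hat\nu_n$ tend to the energy of $\nu$. So $\hat\nu_n\to\nu$ strongly in $\dot H^{-s}$, and hence in $W^*$. ∎

Fix an integer $L\ge24d/s$. Let $P_Q'$ be the concentric cube of side $(1+n^{-L})\ell_Q$, and let $V_n$ be the union of the sets $P_Q'\setminus P_Q$ over the active $Q\in\mathcal Q_n$. Note that $P_Q'\subset K_n\setminus K_{n+1}$ and $u=t_n$ on $P_Q'$.

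Choose $\xi_Q\in C_c^\infty(P_Q')$ with $0\le\xi_Q\le1$, $\xi_Q=1$ on $P_Q$ and $|D^j\xi_Q|\le C(n^L/\ell_Q)^j$ for $j\le2$. Define
$$\phi_n:=\sum_{Q\in\mathcal Q_n\text{ active}}\xi_Q\Big(\tau_n\Big(2+\sin\frac{2\pi n^Lx_1}{\ell_Q}\Big)-t_n\Big),\qquad\bar w:=M\Big((1-\chi)\zeta+u+\sum_{n\in S}\phi_n\Big).$$
By Lemma 4.1(3), $\bar w\in W$ is continuous and $f:=A\bar w\in L^q(\Omega)$ for all $q<2$. We set
$$F(w):=\tfrac12\|w\|_{L^2}^2-\langle\bar w+f,w\rangle. \tag{4.4}$$

The function $\bar w$ vanishes on $K$ and is positive in $\Omega\setminus K$. It satisfies
$$M\tau_n\le\bar w\le3M\tau_n\text{ on }P_n,\qquad\bar w\ge M\tau_n\text{ on }V_n,\qquad cM\zeta\le\bar w\le CM\zeta\text{ on }\Omega\setminus K_{n_0}.$$
Lemma 4.1(1) gives $\tau_n^{-2}\|I1_{V_n}\|_\infty\le Cn^{8-2sL/d}\le Cn^{-2}$. With (4.1) and Lemma 1.3, we obtain for $j\ge n_0$ and $h\in W$
$$\|I(\bar w^{-2}1_{K_j\setminus P})\|_\infty\le\frac C{M^2j},\qquad\int_{\Omega\setminus P}\frac{h^2}{\bar w^2}\,dx\le\frac C{M^2}\|h\|_W^2. \tag{4.5}$$
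On the pits, the following estimate takes the place of (4.5).

**Lemma 4.5.** *Let $\vartheta_n:=n^{-20}M\tau_n$. For $n\in S$ and $h\in W$,*
$$|\{x\in P_n:|\bar w+h|\le\vartheta_n\}|\le CM^{-2}n^{-2}\|h\|_W^2. \tag{4.6}$$
*Consequently, for large $M$, $\bar w$ is the unique global minimizer of $J$.*

*Proof.* Divide each $P_Q$ into cubes $D$ of side $n^{-L}\ell_Q$, which is one period of the sine. Let $h_D$ be the mean of $h$ on $D$. Chebyshev's and Poincaré's inequalities give
$$\sum_D|D\cap\{|h-h_D|>\vartheta_n\}|\le C\vartheta_n^{-2}(n^{-L}r_n)^{2s}[h]^2\le CM^{-2}n^{46-2sL}[h]^2 .$$

At the remaining points of the set in (4.6), we have $|\bar w+h_D|\le2\vartheta_n$. This confines the sine to an interval of length $4n^{-20}$, so these points occupy at most $Cn^{-10}|D|$ in $D$. They exist only if $|h_D|\ge M\tau_n/2$, and then $|D|\le4(M\tau_n)^{-2}\int_Dh^2$. By Lemmas 1.3 and 4.1, their total measure is at most
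$$Cn^{-10}(M\tau_n)^{-2}\int_{K_n}h^2dx\le CM^{-2}n^{-2}[h]^2 .$$
This proves (4.6). By (4.5) and (4.6),
$$J(\bar w+h)-J(\bar w)\ge\tfrac12\|h\|_W^2-|\Omega\cap\{\bar w+h=0\}|\ge\big(\tfrac12-CM^{-2}\big)\|h\|_W^2 .\qquad∎$$

We now examine the smoothed problems for $\epsilon_n:=\delta_n^2$. In what follows $M$ is large and fixed, $n\to\infty$ in $S$, and $\delta=\delta_n$. Put
$$e_n:=\min(\delta^{-2},\delta\bar w^{-3})1_{K_{n_0}\setminus P_n},\qquad b_n:=16\min(\bar w\delta^{-2},\delta^2\bar w^{-3}).$$
Let $U_n\in W$ solve $(-\Delta)^sU_n=b_n$ in $\Omega$. This function will serve as a barrier.

**Lemma 4.6.** *We have $\|Ie_n\|_\infty\to0$. Moreover, $0\le U_n\le\delta/4$ for large $n$, and $U_n/\delta\to0$ uniformly on $K_{n_0}$.*

*Proof.* Since $e_n\le\bar w^{-2}$, the set $K_j\setminus P$ contributes at most $C/j$ to $Ie_n$, by (4.5). For fixed $j$, $e_n\to0$ uniformly on $K_{n_0}\setminus K_j$. It remains to consider the pits.

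Those of generations greater than $n$ lie in $K_{2n}$. They contribute at most $Cn^2(r_{2n}/r_n)^{2s}\to0$. If $j\in S$ and $j<n$, then $j\le n/2$, and $P_j$ contributes at most
$$C\delta\tau_j^{-3}j^2r_j^{2s}\le Cn^{11}2^{-sn/2}.$$
Summing over $j$ proves the first claim.

We next estimate $U_n(x)=\int G(x,y)b_n(y)\,dy$. On $K_{n_0}\setminus P_n$ we have $b_n\le16\delta e_n$. Also
$$\|I(b_n1_{P_n})\|_\infty\le CM\tau_n\delta^{-2}n^2r_n^{2s}\le CM\delta/n .$$
Thus $K_{n_0}$ contributes $o(\delta)$, uniformly in $x$.

Outside $K_{n_0}$, write $t=1-|y|$ and $\sigma=(\delta/M)^{1/s}$. There
$$\zeta b_n\le CM^{-1}\min\big(1,(\sigma/t)^{2s}\big).$$
We use the second bound in (1.1) and $\int_{|y|=R}|x-y|^{s-d}dS(y)\le C\big||x|-R\big|^{s-1}$. The contribution of $\Omega\setminus K_{n_0}$ is then at most
$$\frac{C\delta}{M^2}H\Big(\frac{1-|x|}\sigma\Big),\qquad H(a):=\int_0^\infty|t-a|^{s-1}\min(1,t^{-2s})\,dt .$$
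The function $H$ is bounded on $[0,\infty)$ and tends to zero at infinity. This proves the remaining claims. ∎

**Lemma 4.7.** *For large $n\in S$, one has $\bar w-U_n\le w_{\epsilon_n}\le\bar w$.*

*Proof.* Write $U=U_n$ and $\Psi(t)=t^2/(t^2+\delta^2)$. Then $h=w_{\epsilon_n}-\bar w$ minimizes
$$\tfrac12\|h\|_W^2+\|h\|_{L^2}^2+\int_\Omega\Psi(\bar w+h)\,dx\qquad\text{on }\|h\|_W\le\rho .$$
Comparison with $\min(h,0)$ shows that $h\le0$.

Let $g=(-h-U)_+$ and $\tilde h=h+g=\max(h,-U)$. Then $|\tilde h|\le|h|$. Since $\tilde h=-U+(h+U)_+$, we have $(\tilde h,g)_W\le-(U,g)_W\le-\int b_ng$. Hence
$$\|h\|_W^2\ge\|\tilde h\|_W^2+\|g\|_W^2+2\int_\Omega b_ng\,dx .$$
In particular $\tilde h$ is admissible, and the minimality of $h$ yields
$$\tfrac12\|g\|_W^2\le\int_\Omega T\,dx,\qquad T:=\Psi(\bar w-U)-\Psi(\bar w-U-g)-b_ng. \tag{4.7}$$

Where $\bar w\le\delta$, we have $\Psi'(t)\le2\bar w\delta^{-2}\le b_n$ for all $t\le\bar w$, so $T\le0$. For large $n$ this covers all $P_j$ with $j\ge n$.

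Where $\bar w>\delta$ and $g\le\bar w/4$, both arguments of $\Psi$ are at least $\bar w/2$. On this range $\Psi'(t)\le2\delta^2t^{-3}\le b_n$, so again $T\le0$.

It remains to treat the points with $g>\bar w/4$ that lie outside $P$ or in some $P_j$ with $j\le n/2$. Outside $P$ we use $T\le1\le16g^2\bar w^{-2}$ and (4.5).

On $P_j$, the set where $|\bar w-g|\le\vartheta_j$ is controlled by $T\le1$ and (4.6). For large $n$ we have $\delta\le\vartheta_j$ for all $j\le n/2$. At the other points of $P_j$ it follows that $|\bar w-U-g|\ge\vartheta_j/2$. Using $g>\vartheta_j/4$, we get
$$T\le1-\Psi(\bar w-U-g)\le4\delta^2\vartheta_j^{-2}\le64\delta^2\vartheta_j^{-4}g^2 .$$
The integral of the last term over $P_j$ is at most
$$C\delta^2\vartheta_j^{-4}j^2r_j^{2s}\|g\|_W^2\le Cn^{94}2^{-sn}\|g\|_W^2 .$$

Altogether, (4.7) gives $\frac12\|g\|_W^2\le(CM^{-2}+o(1))\|g\|_W^2$. Hence $g=0$. ∎

**Theorem 4.8.** *Let $p=0$, $\Omega=B_1$, and let $F$ be the quadratic functional (4.4) with $M$ large. Then (0.1) has a unique global minimizer $\bar w$. It is continuous and non-negative, its zero set in $\Omega$ is the set $K$ of positive capacity, and $F'(\bar w)\in L^q(\Omega)$ for all $q<2$. For $\mu\in\mathcal M_0(\Omega)$, the following are equivalent:*

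1. *$\mu_{\epsilon_k}\xrightarrow{\gamma}\mu$ for some sequence $\epsilon_k\to0$;*
2. *$\mu$ satisfies the optimality condition (0.2);*
3. *$\mu(\Omega\setminus K)=0$.*

*Proof.* The statements on $\bar w$ have been shown above. Lemma 2.2 and Proposition 2.3 give (1)⇒(2)⇒(3).

We next prove $\mathcal N\subset\mathcal L$. Let $\nu^n=\nu$ along a subsequence. Lemmas 4.6 and 4.7 give the following description of the density $2\delta^2(w_{\epsilon_n}^2+\delta^2)^{-2}$ of $\mu_{\epsilon_n}$.

- On $P_n$ we have $|w_{\epsilon_n}|\le3M\tau_n+U_n=o(\delta)$. So the density is $(1+o(1))2\delta^{-2}$, uniformly.
- On $K_{n_0}\setminus P_n$ it is at most $Ce_n$.
- On $B_R\setminus K_{n_0}$ it tends to zero uniformly, for each $R<1$.

By Lemma 4.4 and $\||v|\|_W\le\|v\|_W$, the first part converges to $\nu$ in $W^*$. The second part tends to zero in $W^*$, because Lemma 1.3 gives
$$\int e_n|v|\le\Big(\int e_n\chi^2\Big)^{1/2}\Big(\int e_nv^2\Big)^{1/2}\le C\|Ie_n\|_\infty\|v\|_W .$$
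Hence $\mu_{\epsilon_n}\xrightarrow{\gamma}\nu$ by Lemma 1.4. More precisely, $1_{K_{n_0}}\mu_{\epsilon_n}\to\nu$ in $W^*$. Such measures $\nu$ are $W^*$-dense in $\mathcal N$, so a diagonal sequence and Lemma 1.4 give $\mathcal N\subset\mathcal L$.

Finally, let $\mu$ satisfy (3). We approximate it through $z=z_\mu$, following the approach of [5] for $s=1$. The measure $\eta=1-Az$ lies in $\mathcal N$, as one sees by testing with $C_c^\infty(\Omega\setminus K)$. For $t>0$ let $\nu_t:=\eta/(z+t)\in\mathcal N$ and $v:=z_{\nu_t}-z$. Then $Av+v\nu_t=t\nu_t$. Testing with $v$ gives
$$\|v\|_W^2=\int(tv-v^2)\,d\nu_t\le\frac{t^2}4\nu_t(K)\le\frac t4\eta(K).$$
Thus $\nu_t\xrightarrow{\gamma}\mu$ as $t\to0$. Since $\mathcal L$ is closed, $\mu\in\mathcal L$. ∎

**Remark 4.9.** In Theorem 4.8, both the zero measure and $\mu^*$ are limits of the same smoothing scheme at the same minimizer. In both examples $F'$ is globally Lipschitz. Hence the exponent $q_*$ in Theorem 3.3 cannot be lowered for any $p\in[0,1)$ and any $d,s$ considered here.

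We have not treated the other inner products in [10], the value $s=\frac12$, or the case $d=1$, $s>\frac12$. We also leave open whether, for $p>0$, the limit can depend on the sequence of smoothing parameters.

## References

[1] D. R. Adams and L. I. Hedberg. *Function Spaces and Potential Theory*. Springer, 1996.

[2] H. Antil and D. Wachsmuth. Sparse optimization problems in fractional order Sobolev spaces. *Inverse Problems* 39 (2023), 044001. Corrected version: arXiv:2204.11456.

[3] H. Brezis and A. C. Ponce. Remarks on the strong maximum principle. *Differential Integral Equations* 16 (2003), 1–12.

[4] C. Bucur. Some observations on the Green function for the ball in the fractional Laplace framework. *Commun. Pure Appl. Anal.* 15 (2016), 657–699.

[5] G. Dal Maso and A. Garroni. New results on the asymptotic behavior of Dirichlet problems in perforated domains. *Math. Models Methods Appl. Sci.* 4 (1994), 373–407.

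[6] G. Dal Maso and A. Malusa. Approximation of relaxed Dirichlet problems by boundary value problems in perforated domains. *Proc. Roy. Soc. Edinburgh Sect. A* 125 (1995), 99–114.

[7] G. Dal Maso and U. Mosco. Wiener's criterion and Γ-convergence. *Appl. Math. Optim.* 15 (1987), 15–63.

[8] M. M. Fall. Entire $s$-harmonic functions are affine. *Proc. Amer. Math. Soc.* 144 (2016), 2587–2592.

[9] T. Klimsiak. Location of zeros of non-trivial positive supersolutions to Schrödinger equations. arXiv:1912.07307.

[10] A. Lentz. Capacitary measures in fractional order Sobolev spaces: Compactness and applications to minimization problems. *ESAIM Control Optim. Calc. Var.* 31 (2025), 82. arXiv:2412.11876v1.

[11] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[12] P. Mehlitz and G. Wachsmuth. Subdifferentiation of nonconvex sparsity-promoting functionals on Lebesgue spaces. arXiv:2107.09340.

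[13] L. Orsina and A. C. Ponce. Strong maximum principle for Schrödinger operators with singular potential. arXiv:1311.4856.

[14] L. Orsina and A. C. Ponce. On the nonexistence of Green's function and failure of the strong maximum principle. arXiv:1808.07267.

[15] J. Serra. Regularity for fully nonlinear nonlocal parabolic equations with rough kernels. *Calc. Var. Partial Differential Equations* 54 (2015), 615–629.
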